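\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\parskip\smallskipamount

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\BB{\mathcal{B}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{\bf Age of information with blocking: the best buffer size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small buffers are generally recommended for keeping information fresh.
We ask how the buffer size $n^*$ that minimizes the mean age of information
in a first-in-first-out queue with blocking depends on the traffic intensity $\rho$
and on the message size distribution.
Arrivals are Poisson and sizes are i.i.d.\ with finite variance.
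One cell is optimal for all such distributions if and only if $\rho\ge0.922\ldots$
In light traffic, by contrast, every such distribution calls for at least six cells,
and six cannot be replaced by seven.
Under standard regularity conditions on the tail we find the exact asymptotics of
$n^*$ as $\rho\to0$. It is of order $1/\rho$, up to a logarithmic factor that is not
monotone in the heaviness of the tail. The fastest growth possible for a fixed distribution,
$\rho^{-1}\log(1/\rho)$, occurs for Weibull sizes of shape $1/2$.
If the distribution may depend on $\rho$, the largest value of $n^*$ is asymptotic to
$1/(2\sqrt e\,\rho^2)$.
\end{abstract}

\section{Introduction}

A monitor that receives time-stamped messages is often interested only in the most recent one.
Its age of information (AoI) at time $t$, denoted by $\alpha(t)$, is $t$ minus the
arrival time of the freshest message whose processing has been completed by $t$.
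Kesidis, Konstantopoulos and Zazanis \cite{KKZ} compare several ways of keeping $\alpha$ small.
The one that asks least of the hardware is the system they call $\BB_n$.
It has one server and $n$ cells, including the cell of the message being processed.
Messages are served in order of arrival, without preemption,
and a message that finds all cells occupied is lost.
The only thing left for the designer to choose is $n$.

Throughout, arrivals form a Poisson process of rate $\rho$.
Message sizes (service times) are i.i.d.\ copies of a positive random variable $\sigma$,
independent of the arrivals, with distribution $G$ and tail $\bar G=1-G$.
We always assume that
\[
\E\sigma=1,\qquad \E\sigma^2<\infty .
\]
The first condition fixes the unit of time, and without the second the mean AoI is infinite.
Let $M_n$ be the stationary mean AoI of $\BB_n$ and let
\[
n^*=n^*(\rho,G):=\text{the least $n\ge1$ that minimizes } M_n .
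\]

In \cite{KKZ}, the law of the AoI of $\BB_2$ is computed, and the limit of the AoI of
$\BB_n$ as $\rho\to\infty$ is identified. That limit increases with $n$,
and the authors recommend storing at most one waiting message.
They also assert that the AoI of $\BB_n$ increases pathwise with $n\ge2$,
and conjecture that $\BB_1$ and $\BB_2$ are stochastically better than every $\BB_n$, $n\ge3$.
Yet in their own plots $\BB_2$ beats $\BB_1$ when $\rho$ is small.
This prompts our question.
{\em What happens to the best buffer size as the traffic vanishes,
and which feature of the message size distribution decides it?}

The answer is that $n^*$ typically tends to infinity, at a rate decided by the far tail of $G$.
Theorems \ref{thmlight} and \ref{thmheavy} give the general statements.
Here are some special cases, all scaled to have mean $1$, with
\[
L:=\log(1/\rho).
\]
\begin{center}
\renewcommand{\arraystretch}{1.25}
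\begin{tabular}{l|l}
message size & as $\rho\to0$, $\rho\, n^*$ is asymptotic to\\ \hline
deterministic & $\sqrt{2/L}$\\
Weibull, shape $a>1$ & an explicit constant times $L^{-(a-1)/(2a)}$\\
gamma, shape $k$ & the positive root of $1+(c-1)e^c=1/k$\\
Weibull, shape $\frac12\le a<1$ & $(1/a-1)L$\\
Weibull, shape $0<a\le\frac12$ & $2aL$\\
lognormal & $\log L$\\
Pareto, index $\beta>2$ & the positive root of $c(e^c-1)=\beta-1$
\end{tabular}
\end{center}
The tails get heavier as we go down the table, but the order of growth first rises and then falls.

Three further results need no regularity of the tail, and each is sharp.
For every $G$ we have $6\le n^*\le L/\rho$ once $\rho$ is small enough (Theorem \ref{thmsix}).
In fact $M_1>M_2>\cdots>M_6$ for small $\rho$, so the assertion and the conjecture
quoted above fail for {\em every} $G$ with finite variance.
Next, $\sup_G n^*(\rho,G)\sim1/(2\sqrt e\,\rho^2)$ as $\rho\to0$ (Theorem \ref{thmsup}).
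Finally, as far as the mean AoI of $\BB_n$ is concerned, the recommendation of \cite{KKZ}
is correct for all $G$ when $\rho\ge2/3$, and one cell is best for all $G$
exactly when $\rho\ge0.922\ldots$ (Theorem \ref{thmone}).

That a large buffer can beat a small one is not new.
For exponential sizes, the mean AoI exceeds $1+1/\rho$ by $\rho^2/(1-\rho)$ with an infinite
buffer \cite{KYG}, and by $2\rho^2/(1+\rho+\rho^2)$ with two cells \cite{CCE}.
Intermediate buffer sizes were examined numerically in \cite{Kam}.
General message sizes are treated in \cite{IMTT} for the infinite buffer,
and in \cite{KKZ2} for a last-in-first-out buffer with three cells.
The closest work is that of Cao \cite{Cao}, on slotted queues with renewal arrivals.
It gives a recursion for the AoI distribution at every capacity and reduces the optimization
to a finite search. It also finds, for geometric inputs, how the capacity minimizing
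$\P(\alpha>h)$ grows as $h\to\infty$ with the input held fixed.
To our knowledge, neither the light traffic behavior of $n^*$ for general sizes
nor sharp distribution-free bounds on it have been obtained before.

Section \ref{basis} reduces the comparison of $\BB_n$ and $\BB_{n+1}$ to the study of one index.
The difficulty is then to estimate the ratio of two consecutive rare event probabilities
when $n\to\infty$ and $\rho\to0$ together.
This is done for light tails in Section \ref{seclight} and for heavy tails in
Section \ref{secheavy}. Section \ref{compa} contains the distribution-free results,
and Section \ref{secfinal} some closing remarks.

\section{Basic framework}\label{basis}

It is convenient to rescale time so that arrivals have rate $1$.
Sizes then become copies of $Y=\rho\sigma$, with tail $\bar F$, and the mean AoI becomes $\rho M_n$.
Let $N$ be the number of arrivals, accepted or not, during one service.
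Given $Y$, it is Poisson with mean $Y$. Put
\[
g=\P(N=0),\qquad \kappa=\tfrac12\E Y^2,\qquad
B(z)=\sum_{k\ge0}\P(N>k)z^k=\int_0^\infty e^{(z-1)t}\bar F(t)\,dt .
\]
Note that $B(1)=\rho$ and $e^{-\rho}\le g\le1-\rho+\kappa$.
We write $\E[X;A]$ for $\E[X\1_A]$.

For $1\le j<n$, let $x_j$ be the expected number of arrivals that find $j$ messages,
in one busy period of $\BB_n$.
Let $R_j$ have the law of the remaining service time seen by such an arrival.
For the message that opens the busy period we set $x_0=1$ and $R_0=Y$. Define
\[
b_j=\E R_j,\qquad q_j=1-\E e^{-R_j},\qquad
\nu_j(k)=x_j\,\E\big[e^{-R_j}R_j^k/k!\big].
\]
Thus $\nu_j(k)$ counts those arrivals that are followed by exactly $k$ more in the same service,
and $q_j\le\min(1,b_j)$.
The content of the next lemma is classical; see \cite{Kei} for the independence of $n$,
and \cite{Fak,Ker} for remaining service times.

\begin{lemma}\label{lembusy}
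The number $x_j$ and the law of $R_j$ do not depend on $n>j$.
For $j\ge1$, with $y_i=x_i+\1_{i=1}$,
\begin{gather}
\nu_j(k)=\sum_{i=1}^j y_i\,\P(N=j-i+1+k)=\nu_{j-1}(k+1)+x_j\P(N=k+1),\label{nu}\\
x_j=\P(N\ge j)+\sum_{i=1}^j x_i\,\P(N>j-i),\quad\text{that is,}\quad
\sum_{j\ge0}x_{j+1}z^j=\frac{B(z)}{1-B(z)},\label{xrec}\\
x_{j-1}q_{j-1}=g\,x_j,\qquad x_{j-1}b_{j-1}=x_j(b_j+1-\rho).\label{qb}
\end{gather}
\end{lemma}

\begin{proof}
The queue length at departures is a finite irreducible Markov chain, so all expected counts are finite.
In a busy period, as many departures leave $i$ messages behind as arrivals find $i$, for $1\le i<n$.
Hence $y_i$ is the expected number of services that start with $i$ messages present.
An arrival finds $j<n$ messages exactly when, for some $i\le j$,
it is the $(j-i+1)$-th arrival in such a service. This gives \eqref{nu},
and expresses the law of $R_j$ through $y_1,\dots,y_j$.
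Summing the first equality of \eqref{nu} over $k$ gives \eqref{xrec},
which determines the $x_j$ without reference to $n$ because $\P(N>0)<1$.
Summing the last expression in \eqref{nu} with weights $1$ and $k+1$ gives \eqref{qb}.
\end{proof}

For $n\ge1$ we now define
\[
\theta_n=\frac{x_{n+1}}{\rho x_n}=\frac{q_n}{g\rho},\qquad
h_n=1-g^{n-1}\frac{1-g}{\rho},\qquad d_n=(n-1)\rho-1+g^{n-1}.
\]
Since $1-g<\rho$, we have $0<h_n<1$ and $d_n\ge0$. The index of the $(n+1)$-th cell is
\begin{equation}\label{index}
I_n:=1+\frac\kappa\rho+d_n+h_nb_n-g^n\theta_n .
\end{equation}

\begin{proposition}\label{propindex}
Let $A_n=\rho(M_n-1)$ and $u_n=x_0+\dots+x_{n-1}$. Then $A_1=1+\kappa/(1+\rho)$ and
\begin{equation}\label{average}
A_{n+1}=\frac{(1+\rho u_n)A_n+\rho x_nI_n}{(1+\rho u_n)+\rho x_n}.
\end{equation}
If $\rho<1$ then $A_n\ge1-\rho$ for all $n$.
\end{proposition}

\begin{proof}
As in \cite{KKZ}, we cut time into segments at the departures and use the Palm inversion formula \cite{BB}.
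If the departing message has sojourn time $D$ and the next segment has length $X$,
the integral of $\alpha$ over that segment is $DX+X^2/2$.
Here $X$ is a fresh service time, plus an independent unit exponential if the system was left empty.
Given the past, the expected integral is therefore
\[
\rho D+\kappa+(D+\rho+1)\1_{\text{system left empty}} .
\]
We sum this over the messages of a busy period. Their expected number is $u_n$,
and their segments have expected total length $1+\rho u_n$.
Let $\omega_n$ be their expected total waiting time before service,
and $\delta_n$ the expected sojourn time of the last of them. We obtain
\begin{equation}\label{ratio}
A_n=\rho M_n-\rho=\frac{1+\delta_n+\kappa u_n+\rho\omega_n}{1+\rho u_n}.
\end{equation}
With $u_1=1$, $\omega_1=0$, $\delta_1=\rho$, this gives $A_1$.
If $\rho<1$ then $u_n\le1/(1-\rho)$ by \eqref{xrec}, whence $A_n\ge1-\rho$.

Clearly $u_{n+1}-u_n=x_n$ and $\omega_{n+1}-\omega_n=x_n(b_n+(n-1)\rho)$.
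To find $\delta_n$, note that a message that finds $j$ others stays for $R_j$ plus $j$ fresh service times.
It is the last of its busy period if and only if there is no arrival during these $j$ services
and, unless $j=n-1$, none during $R_j$. So, with $g_1=\P(N=1)=\E Ye^{-Y}$,
\[
\delta_n=\sum_{j=0}^{n-2}\big(g^j\nu_j(1)+jg_1g^{j-1}\nu_j(0)\big)
+x_{n-1}\big(g^{n-1}b_{n-1}+(n-1)g_1g^{n-2}\big).
\]
Using first $x_{n-1}-\nu_{n-1}(0)=gx_n$, and then \eqref{nu} with $k=0$ and \eqref{qb}, we get
\begin{align*}
\delta_{n+1}-\delta_n
&=g^{n-1}\big(\nu_{n-1}(1)+g_1x_n-x_{n-1}b_{n-1}+gx_nb_n\big)\\
&=g^{n-1}x_n\big(\rho-q_n-(1-g)b_n\big).
\end{align*}
Thus, from $n$ to $n+1$, the numerator in \eqref{ratio} changes by $\rho x_nI_n$
and the denominator by $\rho x_n$.
\end{proof}

We record that
\begin{equation}\label{star}
I_n-A_1=\frac{\kappa}{\rho(1+\rho)}+d_n+h_nb_n-g^n\theta_n .
\end{equation}

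\begin{corollary}\label{corcrit}
The minimum of $M_n$ is attained. Moreover:
\\ (i) If $\rho<1$ and $I_n<1-\rho$, then $M_{n+1}<M_n$.
\\ (ii) If $I_n>A_1$ for all $n\ge k$, then $n^*\le k$.
\end{corollary}

\begin{proof}
By \eqref{average}, $A_{n+1}$ is an average of $A_n$ and $I_n$ with positive weights. This gives (i).
Under the hypothesis of (ii) it gives, by induction, $A_n>\min(A_1,A_k)$ for all $n>k$.
That hypothesis holds for large $k$, since $d_n\to\infty$ and $g^n\theta_n\le1/\rho$.
\end{proof}

\begin{remark}\rm
For exponential sizes, $x_n=\rho^n$ and $R_n$ is distributed as $Y$, so that $I_n=(n+1)\rho$.
Corollary \ref{corcrit} then gives $|n^*-1/\rho|\le2$ for all $\rho$.
Also $A_n=(1+\rho+\sum_{j=1}^nj\rho^{j+1})/\sum_{j=0}^n\rho^j$,
which agrees with \cite{CCE,KKZ} for $n=1,2$ and with \cite{KYG} as $n\to\infty$.
\end{remark}

In general we need a way to control $\theta_n$.
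It comes from the fact that $n!\,x_{n+1}$ is a moment sequence.
For $\rho<1$, with $*$ denoting convolution of functions, let
\[
w=\sum_{k\ge1}\bar F^{*k},\qquad W(t)=\int_t^\infty w(s)\,ds,\qquad
\gamma_n(t)=\frac{t^{n-1}e^{-t}}{(n-1)!}.
\]

\begin{lemma}\label{lemmoment}
Let $\rho<1$. For $n\ge1$,
\begin{equation}\label{integrals}
x_n=\int_0^\infty\gamma_nw,\qquad
x_nb_n=(1-\rho)\sum_{j>n}x_j=(1-\rho)\int_0^\infty\gamma_nW .
\end{equation}
The sequence $n\theta_n$ is nondecreasing, and
\begin{equation}\label{root}
\rho\theta_n\ge(1-k/n)\,\P(N>k)^{1/k},\qquad1\le k\le n .
\end{equation}
\end{lemma}

\begin{proof}
The Laplace transform of $w$ at $1-z$ is $B(z)/(1-B(z))$.
Comparing coefficients with \eqref{xrec} gives the first formula.
By \eqref{qb}, $x_nb_n=\rho-(1-\rho)(x_1+\dots+x_n)$, while $\sum_{j\ge1}x_j=\rho/(1-\rho)$.
Since $\sum_{j>n}\gamma_j(t)=\int_0^t\gamma_n$, the rest of \eqref{integrals} follows.
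Next, $n\rho\theta_n$ is the ratio of the $n$-th to the $(n-1)$-th moment of the measure
$e^{-t}w(t)\,dt$, so it is nondecreasing by the Cauchy--Schwarz inequality.
Finally, \eqref{xrec} and this monotonicity give
\[
\P(N>k)\le\frac{x_{n+1}}{x_{n+1-k}}=\prod_{j=n-k+1}^n\rho\theta_j
\le\Big(\frac{n\rho\theta_n}{n-k+1}\Big)^k.\qedhere
\]
\end{proof}

From here to the end of \S\ref{secsix}, $G$ is fixed and $\rho\to0$.
Implied constants may depend on $G$, and all estimates are uniform in $n$ over the stated range.
We write $f\asymp f'$ if $f/f'$ lies between two positive constants. We also set
\[
c=n\rho,\qquad \phi(c)=c-1+e^{-c},\qquad H=-\log\bar G .
\]

\begin{lemma}\label{lemranges}
For small $\rho$ the following hold.
\\ (i) $I_n>A_1$ for all $n\ge L/\rho-1$. Hence $n^*\le L/\rho$.
\\ (ii) For $c\le L$,
\begin{equation}\label{expansion}
I_n-1=\phi(c)+O(\rho)+h_nb_n-g^n\theta_n,\qquad
h_n=1-e^{-c}+O(\rho),\qquad g^n\sim e^{-c}.
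\end{equation}
(iii) $\theta_n\ge1/(3n)$ for all $n$.
If $b_n=O(\theta_n)$ for $n\le\rho^{-1/2}$, then $I_n<1-\rho$ for these $n$.
\\ (iv) If $t=t(\rho)\in[\frac12,L^2]$ and $H(t)\le L^3$, then
$\theta_n\ge(1-o(1))\,t/(L+H(t))$ for $n\ge L^4$.
\end{lemma}

\begin{proof}
We have $\kappa=O(\rho^2)$ and $g=\exp(-\rho+O(\rho^2))$, which gives (ii).
In the range of (i), it gives $g^n\theta_n\le g^{n-1}/\rho\le1+o(1)$,
whereas $d_n\ge L-2$. Now use \eqref{star}.

By dominated convergence, $\theta_1=\P(N\ge2)/(g\rho(1-g))\to\E\sigma^2/2\ge1/2$,
and $\theta_n\ge\theta_1/n$ by Lemma \ref{lemmoment}.
For $n\le\rho^{-1/2}$ we thus have $\theta_n\ge\rho^{1/2}/3$, $\phi(c)=O(\rho)$
and $h_n=O(\rho^{1/2})$. So (iii) follows from (ii).

For (iv), take $k=\lceil L+H(t)\rceil$. Then $k\to\infty$, $k/n\to0$ and $\rho\bar G(t)\ge e^{-k}$. Hence
\[
\P(N>k)\ge\bar G(t)\,e^{-\rho t}\frac{(\rho t)^{k+1}}{(k+1)!}
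\ge te^{-\rho t}\,\frac{(\rho t/e)^k}{(k+1)!}.
\]
Apply \eqref{root} and $((k+1)!)^{1/k}\sim k/e$.
\end{proof}

Suppose that $c_*=c_*(\rho)$ satisfies $c_*/\rho\to\infty$ and $c_*\le(1+o(1))L$.
By Corollary \ref{corcrit} and Lemma \ref{lemranges}(i), in order to prove that $\rho n^*\sim c_*$
it is enough to check that, for each $\epsilon\in(0,1)$ and all small $\rho$,
\begin{equation}\label{goal}
I_n<1-\rho\ \text{ if } c\le(1-\epsilon)c_*,\qquad
I_n>A_1\ \text{ if } (1+\epsilon)c_*\le c\le L .
\end{equation}
Recall that $A_1=1+O(\rho^2)$.

\section{Light-tailed message sizes}\label{seclight}

We consider three kinds of tail, and attach a number $\vartheta=\vartheta(\rho)$ to each.
\begin{itemize}
\item[(B)] $\sigma$ is bounded, with essential supremum $\bar\sigma$. Put $\vartheta=\bar\sigma/L$.
\item[(S)] $H(t)\sim\eta t^a$ as $t\to\infty$, with $\eta>0$, $a>1$. Put
\[
\vartheta=\max_{t>0}\frac{t}{L+\eta t^a}=\frac1{a\eta^{1/a}}\Big(\frac{a-1}{L}\Big)^{1-1/a}.
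\]
\item[(E)] $H(t)\sim\eta t$ as $t\to\infty$, with $\eta>0$. Put $\vartheta=1/\eta$.
\end{itemize}
These assumptions concern only the logarithm of the tail.
The monotonicity of $n\theta_n$ lets us deduce a ratio limit from them nonetheless.

\begin{lemma}\label{lemlight}
Under (B), (S) or (E), we have $\theta_n\sim\vartheta$ for $n\ge\rho^{-1/2}$.
Moreover, if $\rho$ is small, $b_n\le2\rho\theta_n$ for all $n$.
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,\frac12)$. Apply Lemma \ref{lemranges}(iv) with $t=(1-\epsilon)\bar\sigma$ in case (B),
with the maximizer $t=(L/((a-1)\eta))^{1/a}$ in case (S), and with $t=L^2$ in case (E).
As $\epsilon$ is arbitrary,
\begin{equation}\label{thetalow}
\theta_n\ge(1-o(1))\vartheta,\qquad n\ge L^4 .
\end{equation}
Now $x_n=x_1\prod_{j=1}^{n-1}\rho\theta_j$, where $x_1\sim\rho$ and $\theta_j\ge1/(3L^4)$ for $j<L^4$.
Hence $x_n\ge(\rho\vartheta)^ne^{-o(n)}$ for $n\ge\rho^{-1/2}$.

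For a bound in the other direction, let $z=1+(1-\epsilon)/(\rho\vartheta)$, so that
\[
B(z)=\rho\int_0^\infty e^{(1-\epsilon)t/\vartheta}\,\bar G(t)\,dt .
\]
This is at most $\rho^\epsilon$ in case (B), and is $O(\rho)$ in case (E).
In case (S), since $t/\vartheta\le L+\eta t^a$, it is at most
$\rho^\epsilon\int e^{(1-\epsilon)\eta t^a}\bar G(t)\,dt=O(\rho^\epsilon)$.
So $B(z)\le1/2$ for small $\rho$, and \eqref{xrec} gives $x_{n+1}\le z^{-n}$. Altogether,
\[
x_n=(\rho\vartheta)^ne^{o(n)},\qquad n\ge\rho^{-1/2}.
\]
With $j=\lceil\epsilon n\rceil$, Lemma \ref{lemmoment} now yields
\[
\Big(\frac{n\theta_n}{n+j}\Big)^j\le\theta_n\cdots\theta_{n+j-1}
=\frac{x_{n+j}}{\rho^jx_n}=\vartheta^je^{o(n)} .
\]
Thus $\theta_n\le(1+\epsilon+o(1))\vartheta$, which together with \eqref{thetalow} proves the first claim.

In particular $\theta_n=O(1)$ for $n\ge\rho^{-1/2}$. By the monotonicity of $n\theta_n$,
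we get $\theta_n=O(\rho^{-1/2})$ for all $n$. So all ratios $x_{n+1}/x_n$, $n \ge 1$, are at most $1/2$
for small $\rho$, and the second claim follows from \eqref{integrals}.
\end{proof}

\begin{theorem}\label{thmlight}
As $\rho\to0$, under (B) or (S),
\[
n^*\sim\frac{\sqrt{2\vartheta}}{\rho},
\]
while under (E), $\rho n^*$ converges to the positive root $c$ of $1+(c-1)e^c=1/\eta$.
\end{theorem}

\begin{proof}
Let $\psi(c)=e^c\phi(c)=1+(c-1)e^c$. Its power series shows that $\psi(c)/c^2$ increases
from $1/2$ to $\infty$. Define $c_*$ by $\psi(c_*)=\vartheta$.
Then $c_*$ is bounded, and $c_*\sim\sqrt{2\vartheta}$ if $\vartheta\to0$.
So we only have to check \eqref{goal}.

The range $n\le\rho^{-1/2}$ is covered by Lemma \ref{lemranges}(iii).
For larger $n$ with $c\le L$, Lemma \ref{lemlight} and \eqref{expansion} give
\[
I_n-1=\phi(c)-(1+o(1))e^{-c}\vartheta+O(\rho).
\]
Note that $\vartheta/\rho\to\infty$.
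If $c\le(1-\epsilon)c_*$ then $\phi(c)\le(1-\epsilon)e^{-c}\vartheta$ and $c$ is bounded, so $I_n<1-\rho$.
If $c\ge(1+\epsilon)c_*$ then $e^{-c}\vartheta\le\phi(c)/(1+\epsilon)$ and
$\phi(c)\ge e^{-c_*}\vartheta$, so $I_n>A_1$.
\end{proof}

\begin{corollary}
For deterministic message sizes, $n^*\sim\rho^{-1}\sqrt{2/\log(1/\rho)}$ as $\rho\to0$.
\end{corollary}

\section{Heavy-tailed message sizes}\label{secheavy}

With heavy tails, a long queue is caused by a single long service.
Much of that service may still lie ahead, so the term $h_nb_n$ of the index can no longer be neglected.
We consider two kinds of tail.
\begin{itemize}
\item[(R)] $\bar G$ is regularly varying with index $-\beta$, where $\beta>2$.
\item[(W)] $\bar G(t)\asymp\exp\big(-\int_1^t\chi(s)\,ds/s\big)$ for $t\ge1$, where $\chi$ is positive,
continuous, increasing to $\infty$, and regularly varying with index $a\in[0,1)$.
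\end{itemize}
Class (W) contains the Weibull laws of shape $a<1$, for which $\chi(t)$ is a multiple of $t^a$.
It also contains the lognormal laws, for which $\chi(t)$ is asymptotic to a multiple of $\log t$.
We set $\chi(t)=\chi(1)t$ on $[0,1]$.
The facts on regular variation used below (uniform convergence, Karamata's theorem, Potter's bounds)
are in \cite[\S1.5]{BGT}.

\begin{lemma}\label{lemheavy}
Under (R) or (W), $b_n=O(c\theta_n)$ for all $n$. For $n\ge\rho^{-1/2}$, we have $\theta_n\to\infty$ and
\begin{align*}
b_n&\sim\frac{c\,\theta_n}{\beta-1}&&\text{under (R)},\\
\theta_n\asymp\frac{\zeta}{n},\qquad b_n&\asymp\frac{\rho\zeta}{\chi(\zeta)}&&\text{under (W)},
\end{align*}
where $\zeta$ is the solution of $\rho\zeta+\chi(\zeta)=n$.
\end{lemma}

\begin{proof}
1) We first show that $\bar G*\bar G\le K\bar G$ for some constant $K$.
Estimates of this kind are standard; cf.\ \cite{Klu}.
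Under (R), use $\bar G*\bar G(t)\le2\bar G(t/2)$.
Under (W), we have $\bar G\asymp e^{-H_0}$ on $[0,\infty)$, with $H_0(t)=\int_0^t\chi(s)\,ds/s$.
For $u\le t/2$,
\[
H_0(t)-H_0(t-u)-H_0(u)\le u\sup_{s\ge u}\frac{\chi(s)}s-H_0(u).
\]
The right side is locally bounded. As $u\to\infty$ it equals $-(1-a+o(1))H_0(u)$,
because its first term is asymptotic to $\chi(u)$ and $\chi(u)/H_0(u)\to a$.
Since $H_0(u)/\log u\to\infty$, its exponential is integrable, and the bound follows.

2) Consequently $\bar F^{*k}\le(K\rho)^{k-1}\bar F$, and $w=(1+O(\rho))\bar F$ uniformly.
Let $Z$ have density proportional to $s^{n-1}e^{-\rho s}\bar G(s)$, and let
$r(s)=\bar G(s)^{-1}\int_s^\infty\bar G$. Substituting $t=\rho s$ in \eqref{integrals}, we find that
\begin{equation}\label{Z}
\theta_n\sim\frac{\E Z}{n},\qquad b_n\sim\rho\,\E r(Z),\qquad\text{uniformly in } n\ge1 .
\end{equation}
The function $r$ is locally bounded and bounded away from zero on compact sets.
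Under (R), $r(s)\sim s/(\beta-1)$ by Karamata's theorem.
Under (W), $e^{H_0(s)-H_0(u)}$ is at most $(s/u)^{\chi(s)}$ for $u\ge s$,
and at least $(s/u)^{\chi(2s)}$ for $s\le u\le2s$. Integrating gives $r(s)\asymp r_0(s):=s/\chi(s)$.
In both cases $r(s)=O(1+s)$. As $\E Z\sim n\theta_n\ge1/3$, this gives $b_n=O(c\theta_n)$.

3) Let $n\ge\rho^{-1/2}$. Since $H(t)=o(t)$, Lemma \ref{lemranges}(iv) with $t=L^2$
shows that $\theta_n\to\infty$. Hence $\E Z\to\infty$, and the claim under (R) follows from \eqref{Z}.

4) Under (W) we may replace $\bar G$ by $e^{-H_0}$ in the definition of $Z$,
at the cost of constant factors.
Then the density of $\log Z$ has logarithmic derivative $n-\Phi(e^v)$ at $v$,
where $\Phi(s)=\rho s+\chi(s)$ is increasing and $\Phi(\zeta)=n$.
Note that $\zeta\to\infty$.
Both $\Phi(2\zeta)-n$ and $n-\Phi(\zeta/2)$ are at least a constant times $n$.
For $a>0$ this follows from regular variation.
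For $a=0$ it holds because $\zeta\le n/\rho\le n^3$ forces $\chi(\zeta)=o(n)$, and so $\rho\zeta\sim n$.
The logarithmic derivative is therefore at least $1$ to the left of $\log(\zeta/2)$,
and at most $-2$ to the right of $\log(2\zeta)$. It follows that
\[
\P(Z\le\zeta/4)\le\tfrac12,\qquad\P(Z>2\zeta v)\le v^{-2}\quad(v\ge1),
\]
whence $\E Z\asymp\zeta$.
Since $r_0$ has positive index, $r_0(s)=O(r_0(t))$ for $s\le t$. Also $r_0(s)/s$ is decreasing.
So $r_0(s)=O\big((1+s/\zeta)r_0(\zeta)\big)$ for all $s$, and $r_0(\zeta)=O(r_0(s))$ for $s\ge\zeta/4$.
Thus $\E r_0(Z)\asymp r_0(\zeta)$, and \eqref{Z} finishes the proof.
\end{proof}

\begin{theorem}\label{thmheavy}
As $\rho\to0$, under (R), $\rho n^*$ converges to the positive root $c$ of $c(e^c-1)=\beta-1$.
Under (W),
\[
\rho n^*\sim\begin{cases}\log\chi(\rho^{-2}),&0\le a<\frac12,\\[1mm]
(1/a-1)\log(1/\rho),&\frac12\le a<1.\end{cases}
\]
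\end{theorem}

\begin{proof}
Let $c_*$ be the claimed limit or equivalent of $\rho n^*$. We check \eqref{goal}.
The range $n\le\rho^{-1/2}$ is again covered by Lemma \ref{lemranges}(iii),
so let $\rho^{1/2}\le c\le L$.

Under (R), Lemma \ref{lemheavy} and \eqref{expansion} give
\[
\frac{h_nb_n}{g^n\theta_n}\sim\frac{c(e^c-1)}{\beta-1}.
\]
If $c\le(1-\epsilon)c_*$, this ratio stays below a constant smaller than $1$,
while $g^n\theta_n\to\infty$. So $I_n\to-\infty$.
If $c\ge(1+\epsilon)c_*$, the ratio exceeds $1$, and $I_n>A_1$ by \eqref{star}.

Under (W) we have $c_*\to\infty$.
If $c\le1$ then $b_n\asymp c\theta_n/\chi(\zeta)=o(\theta_n)$, and again $I_n\to-\infty$.
If $1\le c\le L$ then $\phi(c)\asymp c$ and $h_n\asymp1$, so
\begin{equation}\label{Q}
Q_n:=\frac{\phi(c)+h_nb_n}{g^n\theta_n}\asymp
e^c\Big(\frac{c^2}{\rho\zeta}+\frac{c}{\chi(\zeta)}\Big).
\end{equation}
In this range $n=\rho^{-1+o(1)}$. There are two cases.

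\noindent{\em Case 1.} $a<1/2$. From $\zeta\le L\rho^{-2}$ we get $\chi(\zeta)=o(n)$.
Hence $\zeta\sim c\rho^{-2}$ and $\chi(\zeta)<\rho\zeta$.
By Potter's bounds, $\log\chi(\zeta)=c_*+O(1+\log c)$.

\noindent{\em Case 2.} $a\ge1/2$. From $\max(\rho\zeta,\chi(\zeta))\asymp n$ we get
$\zeta=\rho^{-1/a+o(1)}$. Hence $\chi(\zeta)=\rho^{-1+o(1)}$ and $\rho\zeta=\rho^{1-1/a+o(1)}$,
so that $\log\min(\rho\zeta,\chi(\zeta))\sim c_*$.

In both cases,
\[
\log Q_n=c-(1+o(1))c_*+O(1+\log c).
\]
So $Q_n\to0$ for $1\le c\le(1-\epsilon)c_*$, and $Q_n\to\infty$ for $(1+\epsilon)c_*\le c\le L$.
Since $\phi(c)\ge1/e$, \eqref{goal} follows from \eqref{expansion}.
\end{proof}

\begin{corollary}\label{corweibull}
As $\rho\to0$, for Weibull sizes of shape $a<1$,
\[
n^*\sim\min(2a,\,1/a-1)\,\frac{\log(1/\rho)}{\rho},
\]
and for lognormal sizes, $n^*\sim\rho^{-1}\log\log(1/\rho)$.
\end{corollary}

\begin{remark}\rm
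The two terms in \eqref{Q} are two different costs of admitting one more message.
For $a>1/2$ the buffer is limited by the wait behind the stored messages,
and for $a<1/2$ by the wait behind the message in service.
The tail $e^{-\sqrt t}$ is known to be the borderline at which Poisson fluctuations
start to affect the tail of $N$ \cite{AKS}.
Here it appears as the point where the two costs exchange roles.
\end{remark}

\section{Comparisons and optimality}\label{compa}

We now drop all regularity assumptions on the tail.

\subsection{The range of the best buffer size for a fixed distribution}\label{secsix}

The preceding theorems might suggest that $n^*$ always tends to infinity. It need not.

\begin{theorem}\label{thmsix}
Let $p\ge2$ and $k=\lfloor3p\rfloor$. If $\E\sigma^p<\infty$ then, for all sufficiently small $\rho$,
\[
M_1>M_2>\dots>M_k\qquad\text{and}\qquad k\le n^*\le\frac{\log(1/\rho)}{\rho}.
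\]
There is a $G$ with $\E\sigma^p<\infty$ for which $n^*=k$ along a sequence $\rho\to0$.
The upper bound is asymptotically attained by Weibull sizes of shape $1/2$.
\end{theorem}

\begin{proof}
The statements about the upper bound are Lemma \ref{lemranges}(i) and Corollary \ref{corweibull}.

1) Fix $n<k$. By Lemma \ref{lemranges}, $\theta_n\ge1/(3n)$ and
$I_n-1=O(\rho)+O(\rho b_n)-(1+o(1))\theta_n$.
To conclude that $M_{n+1}<M_n$ it suffices to show that $\rho b_n=o(\theta_n)$, that is,
\begin{equation}\label{sixgoal}
\rho^2x_nb_n=o(x_{n+1}).
\end{equation}
Let $T=\epsilon\rho^{-2}$. Splitting the sum $x_nb_n=\sum_l l\,\nu_n(l)$ at $l=T$,
and using \eqref{nu}, \eqref{qb} and $\sum_iy_i\le1/(1-\rho)$, we get
\[
x_nb_n\le Tx_{n+1}+\frac{\E[N;N>T]}{1-\rho}.
\]
Given $Y=y\le T/2$, the expectation of $N\1_{N>T}$ is at most that of $2^{N-T}N$,
which is $2^{1-T}ye^y\le T(\sqrt e/2)^T$. Hence
\[
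\E[N;N>T]\le T(\sqrt e/2)^T+\rho\,\E[\sigma;\sigma>\epsilon\rho^{-3}/2]=o(\rho^{3p-2}).
\]
Thus $\rho^2x_nb_n\le\epsilon x_{n+1}+o(\rho^{3p})$.
But $x_{n+1}\ge\P(N>n)$ is at least a constant times $\rho^{n+1}\ge\rho^{3p}$.
As $\epsilon$ is arbitrary, \eqref{sixgoal} follows.

2) For the example, choose $\epsilon\in(0,1)$ with $(3+\epsilon)p<k+1$.
For $i\ge1$, let $G$ give mass $\rho_i^{k+1}$ to the point $t_i=\rho_i^{-3-\epsilon}$,
where $\rho_i$ decreases so fast that
\[
\rho_{i+1}\le\rho_i/2,\qquad\sum_{i\ge1}\rho_i^{k+1}t_i^p<1,\qquad t_{i-1}^{k+1}\rho_i^\epsilon\to0 .
\]
Put the remaining mass at the point of $(0,1)$ that makes $\E\sigma=1$.
Let $\rho=\rho_i$ and $s=t_{i-1}$, with $i$ large.
Split $B=B_1+B_2$ according to whether $\sigma\le s$ or $\sigma>s$.
The coefficient of $z^j$ is at most $(\rho s)^{j+1}$ in $B_1$, and at most $2\rho^{k+1}$ in $B_2$.
So the coefficient of $z^n$ in $\sum_{m\ge1}B_1^m$ is at most $(\rho s/(1-\rho s))^{n+1}$.
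Since $B(1)=\rho$, every coefficient of $B^m-B_1^m=B_2\sum_{l<m}B^lB_1^{m-1-l}$
is at most $2\rho^{k+1}m\rho^{m-1}$. By \eqref{xrec}, for all $n\ge k$,
\[
x_{n+1}\le(2\rho s)^{k+1}+8\rho^{k+1}=o(\rho^{k+1-\epsilon}).
\]
On the other hand, for $n\le L/\rho$, \eqref{nu} gives
\[
x_nb_n\ge\E(N-n)^+\ge\rho^{k+1}(\rho t_i-n)\ge\tfrac12\rho^{k-1-\epsilon}.
\]
Thus $\theta_n=o(\rho b_n)$ for $k\le n\le L/\rho$, while $h_n\ge1-g\sim\rho$.
By \eqref{star} and Lemma \ref{lemranges}(i), $I_n>A_1$ for all $n\ge k$.
So $n^*\le k$, and equality holds by 1).
\end{proof}

Taking $p=2$ gives the bound $n^*\ge6$ for every $G$ in light traffic.
If all moments of $\sigma$ are finite, then $n^*\to\infty$.

\subsection{The largest buffer that is ever needed}

At a given traffic intensity, some distributions call for many more than $L/\rho$ cells.

\begin{theorem}\label{thmsup}
With the supremum taken over all $G$ on $(0,\infty)$ with mean $1$ and finite variance,
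\[
\lim_{\rho\to0}\ \rho^2\sup_Gn^*(\rho,G)=\frac1{2\sqrt e}.
\]
\end{theorem}

\begin{proof}
Write $v_0=1/(2\sqrt e)$.

1) {\em Upper bound.} For $n\ge2$, let $v=(n-1)\rho^2$ and $s=(n-1)(1-g)$.
By the Cauchy--Schwarz inequality, $\rho^2=(\E N)^2\le(1-g)\E N^2=(1-g)(2\kappa+\rho)$.
So $\kappa\ge v/(2s)-\rho/2$. Also,
\[
\rho g^n\theta_n\le g^{n-1}\le e^{-s}\le v_0\Big(1+\frac1{2s}\Big),
\]
because $2se^{-s}/(2s+1)$ is largest at $s=1/2$. Since $\rho d_n\ge v-\rho$, \eqref{star} gives
\[
\rho(I_n-A_1)\ge\Big(\frac v{1+\rho}-v_0\Big)\Big(1+\frac1{2s}\Big)-2\rho .
\]
Whatever $G$ is, this is positive when $v>(1+\rho)(v_0+2\rho)$. Now apply Corollary \ref{corcrit}(ii).

2) {\em Lower bound.} Put $m=2v_0/\rho$.
Let $Y=m$ with probability $\rho/m$, and $Y=0$ otherwise.
The atom at $0$ is harmless. Indeed, for fixed $\rho$, \eqref{xrec} and \eqref{qb} define
$x_n$, $b_n$, $I_n$ as continuous functions of $\kappa$ and finitely many of the $\P(N=j)$,
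and the proof of Lemma \ref{lemmoment} is unchanged.
So finitely many strict inequalities for the $I_n$ persist if $\sigma$ is replaced by
$(1-\tau)\sigma+\tau$ with $\tau>0$ small enough.

Fix a small $\epsilon>0$. We show that, for small $\rho$, $I_n<0$ whenever $v:=n\rho^2\le v_0-\epsilon$.
By Corollary \ref{corcrit}(i), this will complete the proof.

First, $\rho\theta_n\ge1-o(1)$ uniformly in $n$.
Indeed, $\P(N>k)\sim\rho/m$ for $k\le L^3$, and $x_n\le\sup w\le\rho/(m(1-\rho))$.
As $x_{n+1}\ge\P(N>n)$, this settles $n\le L^3$.
For $n>L^3$, use \eqref{root} with $k=\lceil L^2\rceil$.
Since $\kappa=v_0$ and $g^n=e^{-v/(2v_0)}+o(1)$, we obtain from \eqref{index}
\begin{equation}\label{twopoint}
\rho I_n\le v_0+v-e^{-v/(2v_0)}+\rho b_n+o(1).
\end{equation}
A remaining service time is at most $m$, so $\rho b_n\le2v_0$.
As $3v_0<1$, the right side of \eqref{twopoint} is negative for $v\le\epsilon$.
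The function $v_0+v-e^{-v/(2v_0)}$ is increasing and vanishes at $v=v_0$.
So it remains to prove that $\rho b_n\to0$ uniformly for $\epsilon\le v\le v_0$.

Let $V$ have density proportional to $\gamma_nW$.
Integration by parts in \eqref{integrals} gives $x_n=\int\gamma_n'W$. By Jensen's inequality,
\[
\frac{1-\rho}{b_n}=\E\frac{n-1}V-1\ge\frac{n-1}{\E V}-1 .
\]
We have $w=\bar F*w$ on $(m,\infty)$, and therefore
$W(t+m)=\int_0^m\bar F(u)W(t+m-u)\,du\le\rho W(t)$.
For $t\ge t_0:=(n-1)/(1+L/(2m))$ we have $\gamma_n'/\gamma_n\le L/(2m)$,
so $\gamma_n(t+m)\le\rho^{-1/2}\gamma_n(t)$.
Hence $\P(V>t_0+jm)\le\rho^{j/2}$ for $j=0,1,\dots$, and $\E V\le t_0+2m$.
Since $m/t_0=O(\rho)$, we conclude that $(1-\rho)/b_n\ge L/(2m)-O(\rho)$.
Thus $\rho b_n=O(1/L)$.
\end{proof}

\subsection{When small buffers are best}

Define
\[
\Psi_0(\rho)=\frac{\rho^2(1-e^{-\rho})}{2(1+\rho)}+(\rho-1+e^{-\rho})^2-1+(1+\rho)e^{-\rho}.
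\]
With $J_i=\int_0^1t^ie^{-\rho t}dt$ we have
\[
\frac{\Psi_0(\rho)}{\rho^2J_1}=\frac{\rho}{2(1+\rho)}\,\frac{J_0}{J_1}+\frac{(1-J_0)^2}{J_1}-1 .
\]
This is strictly increasing in $\rho$, because $J_0$, $J_1$ and $J_1/J_0$ are decreasing.
Since $\Psi_0(0.922)<0<\Psi_0(0.923)$, the function $\Psi_0$ changes sign exactly once on $(0,\infty)$, at
\[
\rho_0=0.922\ldots
\]

\begin{theorem}\label{thmone}
If $\rho\ge2/3$ then $n^*\le2$ for every $G$ with mean $1$ and finite variance.
We have $n^*=1$ for every such $G$ if and only if $\rho\ge\rho_0$.
\end{theorem}

\begin{proof}
1) Let $\rho\ge2/3$ and $n\ge2$. By \eqref{star} and $b_n\ge q_n$,
\[
\rho(I_n-A_1)>\rho d_n+q_n\big(\rho-g^{n-1}(2-g)\big).
\]
The right side is affine in $q_n\in[0,1]$ and is nonnegative at $q_n=0$.
At $q_n=1$ it equals $(n-1)\rho^2-g^{n-1}(2-\rho-g)$.
This too is nonnegative, since for $2-\rho-g>0$ we have
$g^{n-1}(2-\rho-g)\le(1-\rho/2)^2\le\rho^2$.
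So $n^*\le2$ by Corollary \ref{corcrit}(ii).

2) By \eqref{average}, $M_2-M_1$ has the sign of $I_1-A_1$.
From \eqref{nu}, $b_1=(\rho-1+g)/(1-g)$ and $q_1=\P(N\ge2)/(1-g)$. Hence
\[
\Psi:=\rho(1-g)(I_1-A_1)=\frac{\kappa(1-g)}{1+\rho}+(\rho-1+g)^2-1+\E(1+Y)e^{-Y}.
\]
For deterministic sizes $\Psi=\Psi_0(\rho)$, so $M_2<M_1$ if $\rho<\rho_0$.
It remains to show that $\Psi\ge\Psi_0(\rho)$ for all $G$ when $\rho\ge0.9$.

The size-biased version of $Y$ has mean $m=2\kappa/\rho\ge\rho$, and $(1-e^{-y})/y$ is convex.
By Jensen's inequality, $1-g\ge\rho(1-e^{-m})/m$, and so $\kappa(1-g)\ge\rho^2(1-e^{-\rho})/2$.
With $\xi=\rho-1+e^{-\rho}\ge0.3$, we also have $(\rho-1+g)^2\ge\xi^2+2\xi(g-e^{-\rho})$. Therefore
\[
\Psi-\Psi_0(\rho)\ge\E f(Y)-f(\rho),\qquad f(y):=(1+2\xi+y)e^{-y}.
\]
The function $f$ is concave to the left of $1-2\xi$ and convex to the right of it, and $1-2\xi<\rho$.
So $f$ lies above its tangent at $\rho$ on all of $[0,\infty)$ as soon as it does so at $y=0$.
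The condition at $y=0$ reads $(1+2\xi)(e^\rho-1-\rho)\ge\rho^2$.
It holds because $1+2\xi\ge1.6$ and $e^\rho-1-\rho\ge\rho^2(\frac12+\frac\rho6)\ge0.65\rho^2$.
As $\E Y=\rho$, we conclude that $\E f(Y)\ge f(\rho)$.
\end{proof}

\section{Some final words}\label{secfinal}

For Poisson arrivals and message sizes of finite variance,
a blocking queue never needs more than two cells to minimize its mean AoI when $\rho\ge2/3$.
In light traffic it always needs more.
For the usual distributions it needs about $1/\rho$ cells, up to a logarithmic factor,
even though nearly all of them are nearly always empty.

Our results locate the minimum of $M_n$. They do not say that it is deep.
By \eqref{average},
\[
M_{n+1}-M_n=\frac{x_n(I_n-A_n)}{1+\rho u_{n+1}},
\]
and $x_n$ is very small near the optimum; for exponential sizes it is $\rho^n$.
The practical reading is that, in light traffic and for the tails of
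Sections \ref{seclight} and \ref{secheavy}, mean freshness and low loss are not in conflict
over a wide range. The proofs show that each added cell lowers the mean AoI,
all the way up to $(1-o(1))n^*$ cells.

The Poisson assumption is used both in Lemma \ref{lembusy} and in the moment representation
of Lemma \ref{lemmoment}. We do not know what replaces our table for renewal arrivals.
Nor have we treated sizes with infinite variance, for which a criterion such as
$\E\alpha^p$ with $p<1$, suggested in \cite{KKZ}, would have to replace the mean.

\end{document}
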